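\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{Long Walks off the Central Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C51, 90C05, 90C60}

\begin{document}

\begin{abstract}
We prove exponential lower bounds for primal-dual interior point methods whose iterates need not stay in any neighborhood of the central path. The methods are feasible, and use the same step length in the primal and the dual. For each fixed centering parameter in $[0,1)$, we construct linear programs in $n$ variables, with a central starting point, on which every choice of step lengths requires $2^{\Omega(n)}$ iterations. For the standard potential reduction direction we obtain $2^{\Omega(\sqrt n)}$. With bounded step lengths, the exponential bound persists for varying centering parameters, unless linearly many steps combine a tiny non-zero centering term with a drastic loss of centrality. We also show that primal-dual affine scaling can need $\Omega(nL^2/\log(nL))$ iterations to divide the gap by $e^L$, whatever the step lengths, for $L$ up to an exponential in $n$. This matches the classical upper bound up to the logarithm.
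\end{abstract}

\maketitle

\section{Introduction}
\noindent
A primal-dual interior point method makes two decisions per iteration. It picks a \emph{centering parameter} $\sigma\in[0,1]$, which determines a Newton direction, and then a \emph{step length} $\alpha$. The three classical families of methods differ in how they decide~\cite{Wri97}. Path-following methods keep their iterates in a neighborhood of the central path. Affine scaling methods take $\sigma=0$~\cite{MAR90}. Potential reduction methods fix $\sigma<1$ and search along the resulting line, possibly far beyond the full Newton step~\cite{KMY91}. A basic question is whether these decisions can be made so that the number of iterations is polynomial in the number $n$ of variables alone.

Allamigeon, Benchimol, Gaubert and Joswig found linear programs whose central paths have exponential total curvature~\cite{ABGJ14}. They later deduced a negative answer for path-following methods: a polygonal curve which traverses the wide neighborhood of such a path has exponentially many segments~\cite{ABGJ18}. This is a property of the neighborhood, and it does not apply to a method which leaves it. The feasible region itself presents no obstruction, since it contains a segment from the starting point to the optimum. In this paper we derive lower bounds from the Newton equations instead. Throughout, the iterates are feasible, and the primal and dual step lengths are equal.

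Our first result concerns the two remaining families (Theorem~\ref{th:fixed} and Corollary~\ref{cor:fixed}). For each fixed $\sigma\in[0,1)$ there are linear programs on which $2^{\Omega(n)}$ iterations are necessary for \emph{every} sequence of step lengths. The lengths may be chosen with knowledge of the optimal solution, and the iterates may come arbitrarily close to the boundary. The initial duality gap must lie in a specified range, and for $\sigma=0$ the starting point must lie in a wide neighborhood of the central path. For the potential reduction direction $\sigma=n/(n+\sqrt n)$, the bound is $2^{\Omega(\sqrt n)}$. When $\sigma>0$, the difficulty lies in the steps with $\alpha>1$, since the gap vanishes at $\alpha=1/(1-\sigma)$.

We then let $\sigma$ vary from one iteration to the next (Theorem~\ref{th:mixed}). Here the method starts at a specified central point, and its step lengths are bounded. The number of iterations is again exponential, unless linearly many steps are \emph{exceptional}: they have a non-zero but extremely small centering term, and also lose an extremely large factor of centrality. Affine scaling steps of any length are not exceptional. Nor are steps which end in a wide neighborhood, which stop at a fixed fraction of the distance to the boundary, or which minimize the usual potential function. Every mixture of these is therefore covered. We do not obtain a superpolynomial bound when exceptional steps are used without restriction.

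The same construction determines the complexity of primal-dual affine scaling. Monteiro, Adler and Resende showed that very short steps from a central point divide the gap by $e^L$ in $O(nL^2)$ iterations~\cite{MAR90}. This is the square of the bound for path-following. We show that, for $L$ up to an exponential in $n$, no rule for the step lengths improves on it by more than a factor $O(\log(nL))$ (Theorem~\ref{th:sharp}).

Our linear programs are self-dual chains of hyperbolic reflections. Over a doubly exponential range of the gap $G$, the two complementary variables at the end of the chain are both $O(\sqrt G)$. A Newton step of moderate length cannot shrink both members of a complementary pair by a large factor. Progress is thus slow as long as the end of the chain carries a fair share of the gap. The main work is to show that this share cannot be shed: affine scaling steps never decrease it, and a non-negligible centering term restores a share near the end of the chain.

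\subsection*{Related Work.}
The bound of~\cite{ABGJ18} was extended to self-concordant barriers by Allamigeon, Gaubert and Vandame~\cite{AGV22}, and, for short steps, by Zong, Lee and Yue~\cite{ZLY22}. The least number of segments in a wide neighborhood is captured by the straight line complexity, which Allamigeon, Dadush, Loho, Natura and V\'egh match algorithmically up to polynomial factors~\cite{ADLNV22}. Kaul and V\'egh showed that it can be exponential for Markov decision processes~\cite{KV26}. These lower bounds all confine the trajectory to a neighborhood. Earlier polynomial lower bounds are due to Todd and Ye for long-step methods~\cite{TY96}, and to Bertsimas and Luo for potential reduction~\cite{BL97}. We know of no previous superpolynomial bound for primal-dual affine scaling or potential reduction which holds for all step lengths.

Several of our ingredients come from earlier work. The alternation of minima and maxima is the mechanism of~\cite{ABGJ14}, and Kaul and V\'egh observed that it approximates a square root~\cite{KV26}. Describing such approximations by reflections goes back to Ben-Tal and Nemirovski~\cite{BN01}; see also Kaibel and Pashkovich~\cite{KP11}. Repeated constraints are used as weights by Deza, Nematollahi and Terlaky~\cite{DNT08}. Finally, Monteiro and Wright showed that a pair of variables of order $\sqrt G$ prevents superlinear convergence on degenerate complementarity problems~\cite{MW94}. Our programs are non-degenerate, but they imitate this behavior for exponentially many iterations.

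\section{Preliminaries}

\subsection{Primal-dual Newton steps}
Consider the problem of minimizing $c^\top x$ over the non-negative points of an affine space $\cA=\{x\in\R^n\mid Ax=b\}$. A pair $(x,s)$ is \emph{feasible} if $x\in\cA$, $s\in c+(\ker A)^\perp$ and $x,s\geq0$. It is \emph{strictly feasible} if moreover $x,s>0$. Its \emph{gap} is $G:=x^\top s$, and we set $\mu:=G/n$. If strictly feasible pairs exist, then for each $\mu>0$ exactly one of them satisfies $x_is_i=\mu$ for all $i$. These \emph{central} pairs form the central path; see~\cite{Wri97}.

At a strictly feasible pair, the Newton direction with centering parameter $\sigma\in[0,1]$ is the unique solution of
\begin{equation}\label{eq:newton}
\Delta x\in\ker A\,,\qquad \Delta s\in(\ker A)^\perp\,,\qquad s_i\Delta x_i+x_i\Delta s_i=\sigma\mu-x_is_i\quad(1\leq i\leq n)\,.
\end{equation}
The \emph{step} of length $\alpha>0$ leads to $(x^+,s^+):=(x,s)+\alpha(\Delta x,\Delta s)$. A superscript $+$ always refers to this new pair. We call $\gamma:=\alpha\sigma$ the \emph{centering term} of the step. From~\eqref{eq:newton} and $\Delta x^\top\Delta s=0$ we get
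\begin{equation}\label{eq:step}
x_is_i^++x_i^+s_i=(2-\alpha)x_is_i+\gamma\mu\,,\qquad G^+=(1-\alpha+\gamma)\,G\,.
\end{equation}

A \emph{run} is a finite sequence of consecutive steps in which all pairs are strictly feasible, except that the last one need only be feasible. The gap does not increase along a run. As $G^+\geq0$, every step of a run satisfies
\begin{equation}\label{eq:maxlength}
\alpha\leq1+\gamma\,,\qquad\text{that is,}\qquad \alpha(1-\sigma)\leq1\,.
\end{equation}

A step with $\sigma=0$ is an \emph{affine scaling step}. For such a step we write $\hat x:=x+\Delta x$ and $\hat s:=s+\Delta s$. Then $\hat x_i\hat s_i=\Delta x_i\Delta s_i$, and
\begin{equation}\label{eq:affine}
x_i^+s_i^+=(1-\alpha)x_is_i+\alpha^2\hat x_i\hat s_i\,.
\end{equation}
The vector with entries $(s_i/x_i)\hat x_i=-\Delta s_i$ is orthogonal to $\ker A$. Hence $\hat x$ minimizes $\sum_i(s_i/x_i)y_i^2$ over $y\in\cA$, and $\hat s$ has the analogous property in the dual affine space.

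A point of $\cA$, feasible or not, is \emph{basic} if no other point of $\cA$ vanishes on all its zero coordinates. We shall use the following consequence of the Cauchy--Binet formula~\cite{BT90}: for any positive weights $d_i$, the minimizer of $\sum_id_iy_i^2$ over $\cA$ is a convex combination of basic points.

\subsection{Regular and exceptional steps}
Let $0<\eps\leq1/2$. A step between strictly feasible pairs is \emph{$\eps$-regular} if at least one of the following holds:
\begin{enumerate}[(R1)]
\item $\gamma=0$;
\item $\gamma\geq\eps$;
\item $x_i^+s_i^+/\mu^+\geq\eps\min(1,x_is_i/\mu)$ for all $i$.
\end{enumerate}
Otherwise it is \emph{$\eps$-exceptional}. The first two conditions put no restriction on the centrality of the new pair. Our bounds depend only on $\log(1/\eps)$, so $\eps$ may be exponentially small.

For $\nu>0$, the Tanabe--Todd--Ye potential is $\Phi_\nu(x,s):=(n+\nu)\log G-\sum_i\log(x_is_i)$.

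\begin{lemma}\label{lem:regular}
A step between strictly feasible pairs is $\eps$-regular in each of the following cases:
\begin{enumerate}[(i)]
\item it ends in the wide neighborhood defined by $x_i^+s_i^+\geq\eps\mu^+$ for all $i$;
\item its length is at most $1-\sqrt\eps$ times the largest feasible length;
\item its end point minimizes $\Phi_\nu$ on the traversed segment, and $\eps\leq2^{-3n-\nu-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (i) implies (R3). So does case (ii), since then $(x^+,s^+)\geq\sqrt\eps\,(x,s)$ and $\mu^+\leq\mu$.

In case (iii) we may assume $\gamma\leq1/2$, so that $\alpha\leq3/2$. Set $\theta:=\mu^+/(2\mu)\leq1/2$ and $(\bar x,\bar s):=\theta(x,s)+(1-\theta)(x^+,s^+)$. The gap of this pair is at most $2G^+$, and~\eqref{eq:step} gives
\[
\bar x_i\bar s_i\geq\tfrac14\,\theta\,x_is_i+\tfrac14\,x_i^+s_i^+\,.
\]
The inequality $\Phi_\nu(x^+,s^+)\leq\Phi_\nu(\bar x,\bar s)$ shows that the product of the $n$ ratios $\bar x_i\bar s_i/(x_i^+s_i^+)$ is at most $2^{n+\nu}$. Each ratio is at least $1/4$, so each is at most $2^{3n+\nu-2}$. Therefore $\theta x_is_i\leq2^{3n+\nu}x_i^+s_i^+$, and (R3) holds.
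\end{proof}

\section{A self-dual chain of reflections}

\subsection{The linear program and its dual}
Fix integers $m>r\geq1$ and real numbers
\begin{equation}\label{eq:lambda}
\lambda_0\geq\lambda_1\geq\dots\geq\lambda_r>1\qquad\text{with}\qquad\lambda_{k-1}\leq\lambda_k^{3/2}\quad(1\leq k\leq r)\,.
\end{equation}
We write $\ell_k:=\log\lambda_k$ and $t:=\lambda_0^2$. Consider the linear program
\begin{equation}\tag{LP}\label{eq:lp}
\begin{array}{r@{\quad}l@{\qquad}l}
\text{minimize} & v_0\\[\jot]
\text{subject to} & u_0=1\,,\\[\jot]
& \lambda_ku_k+v_k/\lambda_k=u_{k-1}+v_{k-1} & (1\leq k\leq r)\,,\\[\jot]
& p_k=u_{k-1}-v_k/\lambda_k\,,\quad q_k=v_{k-1}-v_k/\lambda_k & (1\leq k\leq r)\,,\\[\jot]
& p_{r+1}=\dots=p_m=u_r\,,\quad q_{r+1}+\dots+q_m=v_r\,,\\[\jot]
& p\geq0\,,\quad q\geq0\,.
\end{array}
\end{equation}
We refer to the three equations with index $k$ as \emph{level} $k$. If $q_k=0$, they give $(u_k,v_k)=(u_{k-1}/\lambda_k,\lambda_kv_{k-1})$. If $p_k=0$, they give the same formula with $u_{k-1}$ and $v_{k-1}$ exchanged.

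Reading the equations from $k=r$ downwards expresses every $u_k$ and $v_k$ as a non-zero, non-negative combination of the entries of $x:=(p,q)$. We may thus regard~\eqref{eq:lp} as a program in the $n:=2m$ variables $x$. The $u_k$ and $v_k$ are non-negative at feasible points, and positive when $x>0$. The affine space $\cA$ is parameterized by $v_0,\dots,v_r,q_{r+1},\dots,q_{m-1}$, so it has dimension $m$. Choosing these parameters successively, positive and small enough, gives a point $x>0$.

For two solutions $x,x'$ of the equations of~\eqref{eq:lp} other than $u_0=1$, we set
\[
\pair{x}{x'}_k:=u_kv_k'+u_k'v_k\qquad(0\leq k\leq r)\,.
\]

\begin{lemma}\label{lem:telescope}
We have $\pair{x}{x'}_k=\sum_{i>k}(p_iq_i'+p_i'q_i)$.
\end{lemma}

\begin{proof}
With $y:=v_k/\lambda_k$, level $k$ gives $u_kv_k=(u_{k-1}+v_{k-1}-y)y$ and $p_kq_k=(u_{k-1}-y)(v_{k-1}-y)$. Adding these yields
\[
u_{k-1}v_{k-1}=p_kq_k+u_kv_k\,.
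\]
Since $u_rv_r=\sum_{i>r}p_iq_i$, we obtain $u_kv_k=\sum_{i>k}p_iq_i$. This is an identity between quadratic forms on a linear space, and the lemma is its polarization.
\end{proof}

Let $x^\sharp:=(q,p)$, and let $x^*$ be the point of $\cA$ whose parameters all vanish. It satisfies $q^*=0$ and $p^*>0$.

\begin{proposition}\label{prop:selfdual}
The objective function of~\eqref{eq:lp} is given by $c:=(x^*)^\sharp$, and $x^*$ is the unique optimal solution. The dual affine space is $\cA^\sharp$. The gap of a pair $(x,(x')^\sharp)$ equals $v_0+v_0'$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:telescope}, $x^\top(x')^\sharp=u_0v_0'+u_0'v_0$. For points of $\cA$ this equals $v_0+v_0'$, and in particular $c^\top x=v_0$. A feasible point with $c^\top x=0$ has $q=0$, so it equals $x^*$. For vectors of $\ker A$ we have $u_0=u_0'=0$, whence $(\ker A)^\sharp\subset(\ker A)^\perp$. Both spaces have dimension $m$, so they coincide.
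\end{proof}

From now on we write $s=(x')^\sharp$, and primes refer to the dual point. The \emph{share} of the gap located beyond level $k$ is
\[
\rho_k:=\pair{x}{x'}_k/G\,.
\]
For a feasible pair with positive gap, $1=\rho_0\geq\rho_1\geq\dots\geq\rho_r\geq0$. At a central pair, $\rho_k=1-k/m$. Summing~\eqref{eq:step} over the $2(m-k)$ coordinates $p_i,q_i$ with $i>k$ gives
\begin{equation}\label{eq:summed}
\pair{x}{x'^+}_k+\pair{x^+}{x'}_k=\bigl((2-\alpha)\rho_k+\gamma(1-k/m)\bigr)\,G\,.
\end{equation}

We call a pair \emph{symmetric} if $x'=x$. The involution $(x,s)\mapsto(s^\sharp,x^\sharp)$ preserves feasibility and permutes the products $x_is_i$. By uniqueness, it fixes the central pairs, and it fixes the Newton direction at a symmetric pair. Consequently, a run which starts at a central pair consists of symmetric pairs. In that case $G=2v_0$, $\rho_k=u_kv_k/v_0$, and~\eqref{eq:summed} reads
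\begin{equation}\label{eq:summedsym}
u_kv_k^++u_k^+v_k=\bigl((2-\alpha)\rho_k+\gamma(1-k/m)\bigr)\,v_0\,.
\end{equation}

\begin{remark}
The central path is explicit: $\lambda_ku_k$ and $v_k/\lambda_k$ are the larger and the smaller root of $y^2-(u_{k-1}+v_{k-1})y+(m-k)\mu$. Up to bounded factors, these roots are the maximum and the minimum of $u_{k-1}$ and $v_{k-1}$. This is the kind of recursion which describes the tropical central path in~\cite{ABGJ14}.
\end{remark}

\subsection{Metric estimates on the feasible set}
The next lemma holds at all feasible points, however far from the central path. Its second part says that if one variable at level $k$ is large, then both variables at a sufficiently earlier level are large.

\begin{lemma}\label{lem:metric}
Let $1/t\leq g\leq t$, and let $x$ be a feasible point with $v_0\leq g$. For $0\leq j\leq k\leq r$,
\begin{align}
u_k+v_k&\leq2\lambda_k\sqrt g\,,\label{eq:upper}\\
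u_k+v_k&\leq2\lambda_k^2\max\bigl(\sqrt{u_jv_j}\,,\ 2\sqrt g/\lambda_j\bigr)\,.\label{eq:upper2}
\end{align}
\end{lemma}

\begin{proof}
Let $f_i(\tau):=e^{-\tau}u_i+e^\tau v_i$, and note that $u_i+v_i\leq e^{|\tau|}f_i(\tau)$. Since $v_i/\lambda_i\leq\min(u_{i-1},v_{i-1})$, we have
\[
f_i(|\tau|-\ell_i)=e^{-|\tau|}(u_{i-1}+v_{i-1})+\bigl(e^{|\tau|}-e^{-|\tau|}\bigr)\,v_i/\lambda_i\leq f_{i-1}(\tau)\,.
\]
So $f_i(\tau_i)$ is non-increasing along any sequence defined by $\tau_i=|\tau_{i-1}|-\ell_i$. As $\ell_{i-1}\leq\frac32\ell_i$, each of the two conditions $|\tau_i|\leq\ell_i$ and $|\tau_i|\leq2\ell_i$ passes from one index to the next.

Starting from $\tau_0=-\frac12\log g$, we have $|\tau_0|\leq\ell_0$ and $f_0(\tau_0)\leq2\sqrt g$. This proves~\eqref{eq:upper}.

Starting at index $j$ instead, we get $u_k+v_k\leq\lambda_k^2f_j(\tau)$ whenever $|\tau|\leq2\ell_j$. If the two terms of $f_j$ are equal for some $\tau$ in this interval, then $f_j(\tau)=2\sqrt{u_jv_j}$. Otherwise one term dominates on the whole interval, and at one of its end points $f_j(\tau)\leq2\lambda_j^{-2}\max(u_j,v_j)$. By~\eqref{eq:upper}, this is at most $4\sqrt g/\lambda_j$.
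\end{proof}

\subsection{Affine scaling moves the gap towards the end of the chain}

\begin{lemma}\label{lem:basic}
Every basic point of $\cA$, feasible or not, satisfies $u_r\geq0$ and $v_r\geq0$.
\end{lemma}

\begin{proof}
Let $x$ be basic, and assume $(u_r,v_r)\neq(0,0)$. Call level $k$ \emph{loose} if $p_k$ and $q_k$ are both non-zero. The \emph{tail} at $k$ consists of the $u_i,v_i$ with $i\geq k$ and the $p_i,q_i$ with $i>k$. The equations within a tail are homogeneous. If we only wish to preserve the zeros of $x$, then a loose level $k$ imposes a single condition, namely
\begin{equation}\label{eq:link}
\lambda_ku_k+v_k/\lambda_k=u_{k-1}+v_{k-1}\,.
\end{equation}
At a loose level both sides are non-zero, for otherwise we could double the tail, and $x$ would not be basic.

Suppose that $u_kv_k<0$ for some $k$. Let $[i,j]$ be the maximal interval containing $k$ such that none of the levels $i+1,\dots,j$ is loose. The product $u_lv_l$ is constant, hence negative, for $l\in[i,j]$. Since $p_l-q_l=u_{l-1}-v_{l-1}\neq0$ for $i<l\leq j$, exactly one of $p_l,q_l$ vanishes at each of these levels.

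Move $(u_i,v_i)$ to a different point, keeping $u_0$ fixed if $i=0$, and keeping $\lambda_iu_i+v_i/\lambda_i$ fixed if $i>0$. Propagate this change up to index $j$, keeping the vanishing slack of each level equal to zero. If $j<r$, then level $j+1$ is loose, and we restore its equation~\eqref{eq:link} by rescaling its tail. If $j=r$, then $u_r$ and $v_r$ were non-zero, so we can rescale $p_{r+1},\dots,p_m$ and $q_{r+1},\dots,q_m$ to fit the new values. In both cases we obtain another point of $\cA$ which vanishes wherever $x$ does, a contradiction.

Thus $u_kv_k\geq0$ for all $k$. As $u_0=1$, we have $v_0\geq0$. Equation~\eqref{eq:link}, which holds at every level, now shows by induction that $u_k,v_k\geq0$.
\end{proof}

\begin{proposition}\label{prop:monotone}
An affine scaling step of length $\alpha<1$ from any strictly feasible pair satisfies $\rho_r^+\geq\rho_r$.
\end{proposition}

\begin{proof}
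Write $\hat s=(\hat x')^\sharp$. Both $\hat x$ and $\hat x'$ are convex combinations of basic points of $\cA$, so $\pair{\hat x}{\hat x'}_r\geq0$ by Lemma~\ref{lem:basic}. Summing~\eqref{eq:affine} gives
\[
\pair{x^+}{x'^+}_r=(1-\alpha)\pair{x}{x'}_r+\alpha^2\pair{\hat x}{\hat x'}_r\,,
\]
and it remains to divide by $G^+=(1-\alpha)G$.
\end{proof}

At a symmetric pair the step can be computed in closed form, and then all the shares are monotone. We define
\[
D_k:=\prod_{i=1}^k\frac{p_i-q_i}{p_i+q_i}\in[-1,1]\,,\qquad\varphi_k:=\frac12\log\frac{u_k}{v_k}\,.
\]

\begin{proposition}\label{prop:explicit}
Consider an affine scaling step of length $\alpha=1-e^{-h}$ from a symmetric strictly feasible pair. For $0\leq k\leq r$,
\[
\rho_k^+=\rho_k\bigl(1+(1-D_k^2)\sinh^2(h/2)\bigr)\,,\qquad
\varphi_k^+=\varphi_k+\artanh\bigl(D_k\tanh(h/2)\bigr)\,.
\]
\end{proposition}

\begin{proof}
Equation~\eqref{eq:summedsym} with $\alpha=1$ and $\gamma=0$ gives $\hat u_k/u_k+\hat v_k/v_k=1$. So we can write $\hat u_k=\frac12(1+d_k)u_k$ and $\hat v_k=\frac12(1-d_k)v_k$, where $d_0=1$. Both $x$ and $\hat x$ satisfy~\eqref{eq:link}, which forces
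\[
(\lambda_ku_k-v_k/\lambda_k)\,d_k=(u_{k-1}-v_{k-1})\,d_{k-1}\,.
\]
The two brackets equal $p_k+q_k$ and $p_k-q_k$, respectively. Hence $d_k=D_k$, and
\[
u_k^+=\tfrac12(2-\alpha+\alpha D_k)\,u_k\,,\qquad v_k^+=\tfrac12(2-\alpha-\alpha D_k)\,v_k\,.
\]
The claim follows by taking the product and the quotient, since $v_0^+=(1-\alpha)v_0$, $\alpha^2/(4-4\alpha)=\sinh^2(h/2)$ and $\alpha/(2-\alpha)=\tanh(h/2)$.
\end{proof}

\section{Long runs of primal-dual methods}
\noindent
For positive integers $r$ and $\bar\alpha$, let $\mathrm{LP}_{r,\bar\alpha}$ be the instance of~\eqref{eq:lp} with
\[
m:=2\bar\alpha r\,,\qquad\lambda_k:=2^{e_k}\,,\qquad\text{where}\quad e_r:=2\,,\quad e_{k-1}:=\lfloor3e_k/2\rfloor\,.
\]
It has $n=4\bar\alpha r$ variables and rational data, and it satisfies~\eqref{eq:lambda}. The parameter $\bar\alpha$ will bound the step lengths. Since $e_{k-1}-1\geq\frac32(e_k-1)$, we have
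\[
\lambda_r=4\,,\qquad\log_2t=2e_0\geq2\,(3/2)^r\,.
\]
As in~\cite{ABGJ18}, the coefficients have exponentially many bits, so our bounds are compatible with polynomiality in the bit model. A run is \emph{complete} if its final gap is at most $1/t$. In particular, a run which reaches the optimum is complete.

\subsection{Arbitrary step lengths}

\begin{lemma}\label{lem:centering}
For a step of length $\alpha\leq\bar\alpha$ in a run on $\mathrm{LP}_{r,\bar\alpha}$, we have
\[
(2-\alpha)\rho_r+\gamma(1-r/m)\geq\tfrac12\min(\gamma,1)\,.
\]
\end{lemma}

\begin{proof}
If $\alpha\leq2$, this follows from $r/m\leq1/2$. If $\alpha>2$, we use $\rho_r\leq1$ and~\eqref{eq:maxlength} to bound the left-hand side from below by $2-\alpha+\gamma-\gamma r/m\geq1-\gamma r/m$. This is at least $1/2$, because $\gamma\leq\bar\alpha$.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $0<\eps\leq1$. Consider a complete run on $\mathrm{LP}_{r,\bar\alpha}$, with arbitrary step lengths, whose initial gap lies in $[1,t]$. Suppose that
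\begin{enumerate}[(i)]
\item either $\sigma=0$ in every step, and the initial pair satisfies $x_is_i\geq\eps\mu$ for all $i$;
\item or $\eps\leq\sigma\leq1-1/\bar\alpha$ in every step.
\end{enumerate}
Then the run has at least $(3/2)^r/\log_2(512/\eps)$ steps.
\end{theorem}

\begin{proof}
We stop the run as soon as the gap is at most $1/t$. Consider one of its steps, and put $\bar G:=\max(G^+,1/t)$. Let $S$ be the left-hand side of~\eqref{eq:summed} for $k=r$. We apply~\eqref{eq:upper} to $x,x'$ with $g=G$, and to $x^+,x'^+$ with $g=\bar G$. This yields
\[
S\leq128\sqrt{G\bar G}\,.
\]

In case (i), we have $\rho_r\geq\eps(1-r/m)\geq\eps/2$ initially, and hence before every step by Proposition~\ref{prop:monotone}. As $\alpha\leq1$, it follows that $S\geq\eps G/2$.

In case (ii), \eqref{eq:maxlength} gives $\alpha\leq\bar\alpha$. If $\alpha\leq1/2$, then $\bar G\geq G/2$. Otherwise $\gamma\geq\eps/2$, and Lemma~\ref{lem:centering} gives $S\geq\eps G/4$.

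In all cases $\sqrt{G/\bar G}\leq512/\eps$. The product of these ratios over the run is at least $\sqrt t=2^{e_0}$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:fixed}
Consider complete runs with a constant centering parameter $\sigma$ and arbitrary step lengths, starting from the central pair with gap $2$.
\begin{enumerate}[(i)]
\item Let $\sigma\in[0,1)$ be fixed and $\bar\alpha=\lceil1/(1-\sigma)\rceil$. Then every such run on $\mathrm{LP}_{r,\bar\alpha}$ has $2^{\Omega(n)}$ steps.
\item Let $\sigma=n/(n+\nu)$ with $\sqrt n\leq\nu\leq2^n$, which is the direction used in~\cite{KMY91} to reduce $\Phi_\nu$ when $\nu=\sqrt n$. Then every such run on $\mathrm{LP}_{r,5r}$ has $2^{\Omega(\sqrt n)}$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:fixed} with $\eps=1$ if $\sigma=0$, and with $\eps=\sigma$ otherwise. In case (ii) we have $n=20r^2$, and $1/(1-\sigma)\leq1+\sqrt n\leq5r$ for $r\geq2$.
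\end{proof}

\subsection{Varying the centering parameter}
The two cases of Theorem~\ref{th:fixed} do not combine directly. Nothing shown so far prevents a step with $\sigma>0$ from making $\rho_r$ arbitrarily small, thereby preparing a long affine scaling step. We therefore monitor all levels at once. The \emph{defect} of a symmetric strictly feasible pair of $\mathrm{LP}_{r,\bar\alpha}$ is
\[
\Theta:=\min_{0\leq k\leq r}\lambda_k/\rho_k\,.
\]
It satisfies $4\leq\Theta\leq\lambda_0$. It is small when some level near the end of the chain still has a large share.

\begin{lemma}\label{lem:recover}
Let $1/t\leq g\leq1$ and $B\geq1$. If a symmetric strictly feasible pair satisfies $v_0\leq g$ and $u_k+v_k\geq\sqrt g/B$ for some $k$, then $\Theta\leq(4B\lambda_k^2)^{7/2}$.
\end{lemma}

\begin{proof}
Let $M:=4B\lambda_k^2$. We may assume $\lambda_0>M$, since $\Theta\leq\lambda_0$. Let $j$ be the largest index with $\lambda_j>M$. Then $j<k$, and $\lambda_j\leq M^{3/2}$ by~\eqref{eq:lambda}. Inequality~\eqref{eq:upper2} gives
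\[
2\sqrt g/M\leq\max\bigl(\sqrt{u_jv_j}\,,\ 2\sqrt g/\lambda_j\bigr)\,.
\]
The second term of the maximum is smaller than the left-hand side. Hence $\rho_j\geq u_jv_j/g\geq M^{-2}$, and $\Theta\leq\lambda_j/\rho_j\leq M^{7/2}$.
\end{proof}

\begin{proposition}\label{prop:defect}
Consider a step of length $\alpha\leq\bar\alpha$ in a run on $\mathrm{LP}_{r,\bar\alpha}$, from a symmetric pair with $g:=v_0\in[1/t,1]$. Let $\bar g:=\max(v_0^+,1/t)$. Then $g/\bar g\leq\Theta^8$. Moreover, if the new pair is strictly feasible and $0<\eps\leq1/2$, then
\[
\Theta^+\leq
\begin{cases}
\Theta & \text{under (R1)}\,,\\
(1024/\eps)^{7/2} & \text{under (R2)}\,,\\
(m/\eps)\,\Theta & \text{under (R3)}\,,\\
\Theta^{18} & \text{if the step is $\eps$-exceptional}\,.
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $S_k:=u_kv_k^++u_k^+v_k$. By~\eqref{eq:upper},
\begin{equation}\label{eq:Supper}
S_k\leq2\lambda_k\sqrt g\,(u_k^++v_k^+)\leq4\lambda_k^2\sqrt{g\bar g}\,.
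\end{equation}
In the other direction, \eqref{eq:summedsym}, Lemma~\ref{lem:centering} and~\eqref{eq:maxlength} show that
\begin{equation}\label{eq:Slower}
S_r\geq\tfrac12\min(\gamma,1)\,g\,,\qquad\text{and}\qquad S_k\geq\tfrac12\rho_k\,g\quad\text{for all $k$, if }\gamma\leq\tfrac12\,.
\end{equation}
Let $k$ attain the minimum defining $\Theta$. If $\gamma\leq1/2$, we get $\sqrt{g/\bar g}\leq8\lambda_k^2/\rho_k\leq8\Theta^2$. If $\gamma>1/2$, the bounds on $S_r$ give $\sqrt{g/\bar g}\leq256$. Both quantities are at most $\Theta^4$, which proves the first claim.

Under (R1), no share decreases, by Proposition~\ref{prop:explicit}.

Under (R2), the bounds on $S_r$ give $u_r^++v_r^+\geq\eps\sqrt g/16$. We apply Lemma~\ref{lem:recover} to the new pair at level $r$, with $B=16/\eps$.

Under (R3), note that $p_iq_i\leq v_0=m\mu$. Hence $p_i^+q_i^+/\mu^+\geq(\eps/m)\,p_iq_i/\mu$, and every share is multiplied by at least $\eps/m$.

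Finally, an exceptional step has $\gamma<1/2$. The bounds on $S_k$ give $u_k^++v_k^+\geq\sqrt g/(4\Theta)$. Lemma~\ref{lem:recover} applies with $B=4\Theta$, and $4B\lambda_k^2\leq16\Theta^3\leq\Theta^5$.
\end{proof}

\begin{theorem}\label{th:mixed}
Let $0<\eps\leq1/2$. Consider a complete run on $\mathrm{LP}_{r,\bar\alpha}$ from the central pair with gap $2$, with arbitrary centering parameters in $[0,1]$ and arbitrary step lengths in $(0,\bar\alpha]$. Let $T$ be its number of steps, and let $K$ be the number of $\eps$-exceptional steps before the last step. Then
\[
T^2\geq\frac{(3/2)^r}{52\cdot18^K\log_2(n/\eps)}\,.
\]
\end{theorem}

\begin{proof}
Initially $v_0=1$. We stop the run as soon as $v_0\leq1/t$, which increases neither $T$ nor $K$. Let $E:=\log_2(n/\eps)$. As $n\geq4$, we have $E\geq3$ and $\frac72\log_2(1024/\eps)\leq\frac72(8+E)\leq13E$.

Let $\Theta_j$ be the defect after $j$ steps, and let $K_j$ be the number of exceptional steps among them. We have $\Theta_0\leq\lambda_r/(1-r/m)\leq8$. By induction, Proposition~\ref{prop:defect} gives
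\[
\log_2\Theta_j\leq18^{K_j}(13+j)E\qquad(0\leq j<T)\,.
\]
Summing the logarithms of the inequalities $g/\bar g\leq\Theta_j^8$, we obtain
\[
2\,(3/2)^r\leq\log_2t\leq8\cdot18^KE\sum_{j<T}(13+j)\leq104\cdot18^KE\,T^2\,.\qedhere
\]
\end{proof}

Since $18^{1/10}<3/2$, we obtain the following consequence.

\begin{corollary}
In Theorem~\ref{th:mixed}, let $\bar\alpha$ be fixed, and let $\log(1/\eps)$ be polynomially bounded in $n$. If $K\leq r/10$, then $T=2^{\Omega(n)}$. This applies in particular to any mixture of affine scaling steps, steps with $\alpha\sigma\geq\eps$, and the steps listed in Lemma~\ref{lem:regular}.
\end{corollary}

\begin{remark}
Mehrotra's corrector~\cite{Meh92} subtracts from the right-hand side of~\eqref{eq:newton} the products $\Delta x_i\Delta s_i$ of the affine scaling direction. These sum to zero, and each is at most $x_is_i/4$. A corrected step with $\alpha\leq1$ therefore preserves symmetry, does not increase the gap, and satisfies $x_is_i^++x_i^+s_i\geq\frac34x_is_i+\gamma\mu$. So~\eqref{eq:Slower} still holds. Theorem~\ref{th:mixed} remains valid for runs containing such steps, provided that they are counted as regular only under (R2) or (R3).
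\end{remark}

\begin{remark}
When $\sigma>0$, the recursion for $d_k$ in the proof of Proposition~\ref{prop:explicit} acquires a term with the factor $\sigma/(p_k+q_k)$. Near the face $p_k=q_k=0$, a tiny centering term can thus have a large effect on the shares. This is why exceptional steps are only counted in Theorem~\ref{th:mixed}. We leave open whether some family of linear programs forces superpolynomially many steps for all runs with $\alpha\leq1$.
\end{remark}

\subsection{The complexity of affine scaling}
We first recall the upper bound of~\cite{MAR90}. For the affine scaling direction of any linear program, the products $\Delta x_i\Delta s_i$ sum to zero and are at most $x_is_i/4$. Hence each is at least $-n\mu/4$. By~\eqref{eq:affine}, a step of length $1-e^{-h}$ lowers each ratio $x_is_i/\mu$ by at most $n\sinh^2(h/2)$. Let $L\geq1$, and take $T=\lceil nL^2\rceil$ steps with $h=L/T$ from a central pair. All the ratios then stay above $2/3$, and the gap is divided by $e^L$.

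For the lower bound we use~\eqref{eq:lp} with $\lambda_r$ very close to $1$. By Proposition~\ref{prop:explicit}, a step raises $\log\rho_r$ by an amount of order $h^2$ unless $D_r^2$ is close to $1$, and the total increase available is only of order $r/m$. The next lemma deals with the steps where $D_r^2$ is close to $1$.

\begin{lemma}\label{lem:angle}
If a symmetric strictly feasible pair of~\eqref{eq:lp} satisfies $1/t\leq v_0\leq1$, $\rho_r\geq3/4$ and $D_r^2\geq3/4$, then $|\varphi_r|\leq\ell_r$.
\end{lemma}

\begin{proof}
We show that $|\varphi_k|\leq\ell_k$ by induction, the case $k=0$ being the assumption on $v_0$. Let $\psi:=\varphi_k+\ell_k$. The equations of level $k$ give
\[
\sinh\psi=\frac{p_k+q_k}{2\sqrt{u_kv_k}}\,,\qquad\sinh|\varphi_{k-1}|=\frac{|p_k-q_k|}{2\sqrt{u_{k-1}v_{k-1}}}\,.
\]
Thus $\psi>0$, and $\sinh|\varphi_{k-1}|\geq|D_r|\sqrt{\rho_r}\,\sinh\psi\geq\frac34\sinh\psi$. By convexity of $\sinh$ on $[0,\infty)$, it follows that $\psi\leq\frac43|\varphi_{k-1}|\leq\frac43\ell_{k-1}\leq2\ell_k$. Hence $|\varphi_k|\leq\ell_k$.
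\end{proof}

\begin{theorem}\label{th:sharp}
Let $n$ be even and $L\geq20$, and suppose that $r:=\lceil\log_{3/2}(nL^2)\rceil$ is at most $n/8$. There is a linear program in $n$ variables, with real data, and a central pair from which every run of affine scaling steps needs at least $10^{-4}\,nL^2/r$ steps to divide the gap by $e^L$.
\end{theorem}

\begin{proof}
Take~\eqref{eq:lp} with $m=n/2\geq4r$ and $\ell_k=(2/3)^kL/2$. Then $t=e^L$ and $\ell_r\leq1/(2nL)$. We start from the central pair with $v_0=1$. Consider a run of $T$ affine scaling steps which divides the gap by $e^L$. Stopping it early and shortening its last step if necessary, we may assume that it ends with $v_0=1/t$. Write the step lengths as $1-e^{-h}$, so that the numbers $h$ add up to $L$.

Throughout the run, $\rho_r\geq1-r/m\geq3/4$. As $\lambda_r\leq2$, \eqref{eq:summedsym} and~\eqref{eq:upper} give $\frac34v_0\leq16\sqrt{v_0v_0^+}$. Hence $h\leq7$ in every step.

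Call a step \emph{cheap} if $D_r^2\geq3/4$ at its starting pair, and \emph{costly} otherwise. Let $H$ be the sum of $h$ over the costly steps. By Proposition~\ref{prop:explicit}, no step decreases $\log\rho_r$, and a costly step increases it by at least $\log(1+h^2/16)\geq h^2/48$. The total increase is at most $\log\frac{m}{m-r}\leq\frac{4r}{3m}$. So the sum of $h^2$ over the costly steps is at most $128r/n$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:costly}
H\leq\sqrt{128\,rT/n}\,.
\end{equation}

By the same proposition, every step changes $\varphi_r$ by at most $h/2$ in absolute value. A cheap step changes it by at least $\frac{\sqrt3}{2}\tanh(h/2)\geq h/9$, since $h\leq7$. On the other hand, Lemma~\ref{lem:angle} shows that $|\varphi_r|\leq\ell_r$ before every cheap step. The change made by a cheap step must therefore be undone, up to $2\ell_r$, before the next one. Precisely, each cheap step except the last satisfies
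\[
h/9\leq2\ell_r+H'/2\,,
\]
where $H'$ is the sum of $h$ over the costly steps separating it from the next cheap step. The cheap steps thus contribute at most $7+18\ell_rT+\frac92H$ to $L$. Together with~\eqref{eq:costly}, this gives
\[
L\leq7+\frac{9T}{nL}+63\sqrt{\frac{rT}{n}}\,.
\]
If $T<10^{-4}nL^2/r$, the right-hand side is less than $7+0.64L$, which is impossible for $L\geq20$.
\end{proof}

\begin{thebibliography}{ADLNV22}

\bibitem[ABGJ14]{ABGJ14}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Long and winding central paths. arXiv:1405.4161, 2014.

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

\bibitem[ADLNV22]{ADLNV22}
X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh.
Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

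\bibitem[AGV22]{AGV22}
X.~Allamigeon, S.~Gaubert, and N.~Vandame.
No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

\bibitem[BL97]{BL97}
D.~Bertsimas and X.~Luo.
On the worst case complexity of potential reduction algorithms for linear programming.
\emph{Math. Programming}, 77:321--333, 1997.

\bibitem[BN01]{BN01}
A.~Ben-Tal and A.~Nemirovski.
On polyhedral approximations of the second-order cone.
\emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem[BT90]{BT90}
A.~Ben-Tal and M.~Teboulle.
A geometric property of the least squares solution of linear equations.
\emph{Linear Algebra Appl.}, 139:165--170, 1990.

\bibitem[DNT08]{DNT08}
A.~Deza, E.~Nematollahi, and T.~Terlaky.
How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds.
\emph{Math. Programming}, 113:1--14, 2008.

\bibitem[KMY91]{KMY91}
M.~Kojima, S.~Mizuno, and A.~Yoshise.
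An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems.
\emph{Math. Programming}, 50:331--342, 1991.

\bibitem[KP11]{KP11}
V.~Kaibel and K.~Pashkovich.
Constructing extended formulations from reflection relations.
In \emph{Integer Programming and Combinatorial Optimization}. Springer, 2011.

\bibitem[KV26]{KV26}
M.~Kaul and L.~A. V\'egh.
Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

\bibitem[MAR90]{MAR90}
R.~D.~C. Monteiro, I.~Adler, and M.~G.~C. Resende.
A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension.
\emph{Math. Oper. Res.}, 15:191--214, 1990.

\bibitem[Meh92]{Meh92}
S.~Mehrotra.
On the implementation of a primal-dual interior point method.
\emph{SIAM J. Optim.}, 2:575--601, 1992.

\bibitem[MW94]{MW94}
R.~D.~C. Monteiro and S.~J. Wright.
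Local convergence of interior-point algorithms for degenerate monotone LCP.
\emph{Comput. Optim. Appl.}, 3:131--155, 1994.

\bibitem[TY96]{TY96}
M.~J. Todd and Y.~Ye.
A lower bound on the number of iterations of long-step primal-dual linear programming algorithms.
\emph{Ann. Oper. Res.}, 62:233--252, 1996.

\bibitem[Wri97]{Wri97}
S.~J. Wright.
\emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.

\bibitem[ZLY22]{ZLY22}
M.~Zong, Y.~T. Lee, and M.-C. Yue.
Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.

\end{thebibliography}

\end{document}
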